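# A Sharp Threshold for Herding Sparse Random Signed Networks From One Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the number of states that one input can herd with the number that it can control. Each of $n$ agents listens to $k\ge3$ agents drawn at random from a pool of $q$ speakers, where $k$ is fixed and $n/q$ is bounded. Edge signs are independent and fair, and edge magnitudes are generic. One prescribed set of states is to be controlled exactly while another is herded. Counting each herded state as half of a controlled state, the task has a sharp threshold at $c_kq$, where $c_k$ is the load threshold of cuckoo hashing. With high probability, one leader suffices below the threshold and linearly many are needed above it. In particular, when every agent is a speaker, the network is with high probability completely herdable from one leader, although complete controllability requires linearly many.

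## I. Introduction

Herdability, introduced by Ruf, Egerstedt and Shamma [1], asks whether the states of the linear system
$$\dot{\mathbf x}=A\mathbf x+B\mathbf u$$
can be raised together above any threshold. Its appeal is that it should be cheaper than controllability. For an out-branching of depth $d_{\max}$, it is shown in [1] that one input herds between $d_{\max}$ and $n$ states, depending on the signs, while it controls only $d_{\max}$. This paper asks how large the saving is in a typical network, one with many cycles and no pattern to its signs.

As an example, suppose each voter follows three people chosen at random, and trusts or distrusts each of them on the toss of a coin. A campaign can address only one person. A positive fraction of the voters are followed by nobody, so the system is far from controllable, and it contains many signed dilations. It will be shown that, for generic strengths of influence, the campaign can very likely still win every voter.

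More formally, let each agent listen to $k\ge3$ of $q$ speakers, with fair signs and generic magnitudes, as defined in Section III. Let a set $\mathcal S$ of states be controlled and a disjoint set $\mathcal X$ be herded, both chosen before the network is drawn. Suppose that the *load* converges:
$$\frac{|\mathcal S|+\frac12|\mathcal X|}{q}\to\alpha. \tag{1}$$
Define
$$c_k=\frac{\xi}{k(1-e^{-\xi})^{k-1}},\qquad\text{where }\xi>0\text{ solves }\ k=\frac{\xi(e^\xi-1)}{e^\xi-1-\xi}.$$
Then $\frac12<c_k<1$, with $c_3\approx0.918$ and $c_4\approx0.977$. With high probability, one leader suffices if $\alpha<c_k$ (Theorem 5), and linearly many are needed if $\alpha>c_k$ (Theorem 2).

Earlier work has followed two main approaches. The first gives deterministic conditions for herdability, based on walks of a common sign [1], [2], graph partitions [3], or balance and tree structure [4]. The recent paper [5] asks whether *some* magnitudes make a given signed graph herdable. Here the magnitudes are fixed before the signs are drawn, so they cannot be tuned to them.

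The second approach concerns exact control. Structural controllability [6], [7] has been applied to sparse random networks in [8], and dense random networks are treated in [9]. Control of a target set was studied in [10], through the $k$-walk theory and a greedy algorithm. The basic difficulty in target control goes back to Murota and Poljak [11]. The same weights occur in every factor of $A^t$, so counting non-colliding walks gives only an upper bound on the relevant rank.

This paper joins the two approaches. The factor two is that of Wendel [12] and Cover [13], in a form that needs no general position, and the constant $c_k$ comes from [14], [15]. Together they give the negative half of the result, which involves only the matrix $A$. The main contribution is the positive half: passing from $A$ to $A^n$, and hence to a single leader, does not move the threshold. The case $\mathcal X=\emptyset$ is a sharp threshold for single-input target control in this model.

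Section II relates herding to the control of a random subset. Section III describes the random network. Section IV gives the necessary condition, Section V proves sufficiency, and Section VI concludes.

### Notation:

The controllability matrix is $\mathcal C=[B,AB,\dots,A^{n-1}B]$. For a matrix $M$, the submatrix with rows in $S$ is $M_{S,:}$. The *nullity* of $S$ in $M$ is $|S|-\operatorname{rank}M_{S,:}$, and $S$ is *independent in* $M$ if its nullity is zero. Real numbers are *generic* if they are algebraically independent over $\mathbb Q$. Independent samples from a density are almost surely generic. "With high probability" (w.h.p.) means with probability tending to one as $q\to\infty$.

## II. Characterizing Herdability Under Random Signs

This section shows that herding a set with random signs is closely tied to controlling a random half of it. It is convenient to treat herding and control in one definition.

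**Definition 1.** Let $\mathcal S$ and $\mathcal X$ be disjoint sets of states. The task $(\mathcal S,\mathcal X)$ is *feasible* if, for every $\mathbf x(0)$, every $\mathbf z\in\mathbb R^{\mathcal S}$ and every $h\ge0$, some input reaches in finite time a state with $\mathbf x_i=\mathbf z_i$ on $\mathcal S$ and $\mathbf x_i\ge h$ on $\mathcal X$.

Complete herdability is the case in which $\mathcal X$ contains every state.

**Definition 2.** A matrix $M$ with $n$ rows *supports* $(\mathcal S,\mathcal X)$ if $\mathcal S$ is independent in $M$, and $\operatorname{range}(M)$ contains a vector that is zero on $\mathcal S$ and positive on $\mathcal X$.

This property depends only on the range, and it is preserved when the range grows. The following is a small extension of [1, Theorem 1].

**Lemma 1.** A task is feasible if and only if $\mathcal C$ supports it.

*Proof:* The states reachable at time $t>0$ form the set $e^{At}\mathbf x(0)+\operatorname{range}(\mathcal C)$. Necessity follows by taking $\mathbf x(0)=\mathbf 0$. For sufficiency, first match $\mathbf z$ on $\mathcal S$, then add a large multiple of the vector in Definition 2. ∎

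Let $\mathcal X_p$ contain each element of $\mathcal X$ independently with probability $p$.

**Theorem 1.** Fix $M$, and let $D$ be diagonal with independent, fair $\pm1$ entries. Let $\tau(p)$ be the probability that $\mathcal S\cup\mathcal X_p$ is independent in $M$. For $\frac12<p\le1$,
$$1-\frac{1-\tau(p)}{2p-1}\ \le\ \mathbb P\big(DM\text{ supports }(\mathcal S,\mathcal X)\big)\ \le\ \tau(\tfrac12).$$

*Proof:* The claim is trivial if $\mathcal S$ is dependent. Otherwise, regard the rows in $\mathcal X$ as functionals $r_1,\dots,r_\ell$ on the kernel of $M_{\mathcal S,:}$. Then $DM$ supports the task exactly when these functionals attain, at some point, the signs that $D$ assigns to $\mathcal X$.

Call $Y\subseteq\{1,\dots,\ell\}$ *unbroken* if no $r_i$, $1\le i\le\ell$, lies in the span of $\{r_j:j\in Y,\ j>i\}$. The number of patterns in $\{\pm1\}^\ell$ that are attained equals the number of unbroken sets. This is the Whitney–Zaslavsky count [16], [17], and it follows by induction.

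Indeed, both numbers are $1$ if $\ell=0$, and both are $0$ if some $r_i=0$. Otherwise each is the sum of its value for $r_1,\dots,r_{\ell-1}$ and its value for their restrictions to $\ker r_\ell$. For patterns, this is because $\ker r_\ell$ cuts an open convex cone in two exactly when it meets it. For unbroken sets, the two terms count the sets that omit $\ell$ and the sets that contain it.

The probability in the theorem is therefore the probability that a uniformly random $Y$ is unbroken. Unbroken sets are independent, which gives the upper bound.

If $Y$ is not unbroken, then $Y\cup\{i\}$ is dependent for some $i$. Add each element outside $Y$ with probability $2p-1$. The result has the law of $\mathcal X_p$, so
$$1-\tau(p)\ge(2p-1)\,\mathbb P(Y\text{ is not unbroken}).\qquad∎$$

As an example, consider the signed dilation of [1], in which one input feeds two states. The two rows are parallel, and the unbroken sets are $\emptyset$ and $\{1\}$. Accordingly, two of the four signings are completely herdable.

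## III. Characterizing Random Systems via Graphs

Fix $k\ge3$ and $\lambda\ge1$, and let $q\le n\le\lambda q$. All constants may depend on $k$ and $\lambda$. The agents are $1,\dots,n$, and the *speakers* are $\mathcal I=\{1,\dots,q\}$. The system is drawn in three steps.

1. Each agent $v$ has $k$ *slots*. Slot $i$ points to a speaker $f_i(v)$, chosen uniformly and independently.
2. The slots are given arbitrary generic positive magnitudes, which may depend on the outcome of step 1.
3. The slots are given independent, fair signs.

The entry $A_{v,w}$ is the sum of the signed weights of the slots of $v$ that point to $w$. A set of *leaders* defines $B$, which has one unit column for each leader.

The *listening graph* $G$ has an arc $v\to f_i(v)$ for each slot. Its arcs are the edges of [1] reversed, so the system is input connectable when every agent has a path in $G$ to a leader. Write $N(U)$ for the set of heads of arcs with tail in $U$, and $\partial U=N(U)\setminus U$.

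Since the weights are generic, a minor of $A^t$ vanishes only if it vanishes as a polynomial in the weights. Independence in $A^t$ therefore depends only on $G$. Moreover, a dependent set remains dependent when the weights are given any other values, including zero.

The first lemma is classical [6], [7], and a short proof is included.

**Lemma 2.** Let $r$ be the largest number of nodes covered by disjoint cycles of $G$. Then $\operatorname{rank}A^n=r$. If the system is input connectable, then $\operatorname{range}(A^n)\subseteq\operatorname{range}(\mathcal C)$.

*Proof:* Expanding the determinant gives $\det(zI-A)=z^{n-r}g(z)$ with $g$ monic of degree $r$. If only the arcs of a largest cycle family are kept, then $g$ has distinct nonzero roots. The same therefore holds for generic weights. This gives the rank. Applied to a principal submatrix of $A$, the argument also shows that its nonzero eigenvalues are simple.

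Suppose a left eigenvector $\mathbf y$ of $A$, with nonzero eigenvalue and support $F$, vanishes at all leaders. It restricts to an eigenvector of $A_{F,F}$, so after scaling its entries are algebraic over the entries of $A_{F,F}$. By input connectability, some arc leads from $F$ to a node $w\notin F$. The equation $\sum_{v\in F}\mathbf y_vA_{v,w}=0$ then contradicts genericity. Hence $A$ is nilpotent on $\mathbb R^n/\operatorname{range}(\mathcal C)$. ∎

The *deficiency* of a set of agents is the least number that must be removed so that the rest can be matched to distinct speakers to whom they listen.

**Lemma 3 (from [14]).** Let $S$ be a set of agents chosen independently of $G$.

(a) If $c<c_k$, the expected deficiency of $S$ is $o(q)$, uniformly for $|S|\le cq$.

(b) If $c>c_k$, the deficiency of $S$ is zero with probability $e^{-\Omega(q)}$, uniformly for $|S|\ge cq$.

*Proof:* By monotonicity, take $|S|=\lfloor cq\rfloor$. Suppose first that each agent chooses $k$ distinct speakers. If $c<c_k$, the deficiency is w.h.p. zero [14, Theorem 1.1]. If $c>c_k$, then w.h.p. the core of the hypergraph of choices has $\Omega(q)$ more edges than vertices [14, Corollary 3.4 and Section 3.1], so the deficiency is $\Omega(q)$.

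In the present model the expected number of agents with a repeated choice is $O(1)$. Redrawing their choices changes the expected deficiency by $O(1)$, which gives (a). One agent changes the deficiency by at most one, so the bounded differences inequality gives (b). ∎

Three further properties of $G$ are needed.

**Lemma 4.** There is $\delta_1>0$ such that w.h.p. every set $U$ with $|U|\le\delta_1q$ satisfies $|U\cup N(U)|\ge2.95|U|$.

*Proof:* The expected number of violating sets of size $u$ is at most
$$\binom nu\binom n{\lfloor1.95u\rfloor}\Big(\frac{3u}q\Big)^{3u}\le\big(C(u/q)^{0.05}\big)^u$$
for a constant $C$. For small $\delta_1$, the sum over $1\le u\le\delta_1q$ tends to zero. ∎

The next proof uses depth-first search in the manner of [18].

**Lemma 5.** There are $\gamma,\delta_2>0$ such that w.h.p. every set $T$ with $|T|\le\delta_2q$ is avoided by some cycle of length at least $\gamma q$.

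*Proof:* Fix $T$ with $|T|\le q/10$. Run depth-first search on $\mathcal I\setminus T$, revealing one slot at a time and restarting at a new node whenever the stack is empty. Stop after $J=\lfloor q/10\rfloor$ slots. At most $J+1$ nodes are discovered, so each slot finds a new node with conditional probability at least $3/4$.

With probability $1-e^{-\Omega(q)}$, at least $2J/3$ nodes are discovered. These nodes then have at least $J$ unrevealed slots. All such slots belong to nodes on the stack, which is a directed path.

Let $g=\lfloor J/(2k)\rfloor$. At least $J/2$ unrevealed slots lie beyond the first $g$ nodes of the path. With probability $1-e^{-\Omega(q)}$, one of them points to one of the first $\lfloor g/2\rfloor$ nodes, closing a cycle of length at least $g/2$. For small $\delta_2$, a union bound over $T$ finishes the proof. ∎

Let $\mathcal I_\ell$ be the set of endpoints of walks of length $\ell$ that start in $\mathcal I$. It contains every cycle. Let $\nu>0.94$ be the positive solution of $\nu=1-e^{-k\nu}$. The speakers are known to have a giant strong component of size about $\nu q$ (see [19]). The following is a robust form of that fact.

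**Lemma 6.** For every $\varepsilon>0$ there is an $\ell$ such that, for each sufficiently small $\eta>0$, the following holds w.h.p. Every $U\subseteq\mathcal I$ with $|U|\ge\eta q$ and $|\partial U|\le\eta q$ satisfies
$$|U|\ge(\nu-\varepsilon)q\qquad\text{and}\qquad|\mathcal I_\ell\setminus U|\le\varepsilon q.$$

*Proof:* The backward neighborhood of a speaker within $\mathcal I$ converges to a Poisson$(k)$ branching process. Hence $\mathbb E|\mathcal I_\ell|/q\to\nu_\ell$, where $\nu_0=1$ and $\nu_{j+1}=1-e^{-k\nu_j}$, so that $\nu_\ell\downarrow\nu$. Changing one slot changes $|\mathcal I_\ell|$ by at most $2k^\ell$. By bounded differences, $\ell$ can be fixed so that w.h.p.
$$|\mathcal I_\ell|\le(\nu+\varepsilon/3)q. \tag{2}$$

Fix disjoint $X,W\subseteq\mathcal I$ with $|X|=\lceil\eta q\rceil$ and $|W|\le\eta q$. Let $R(X,W)$ be the set reachable from $X$ by paths that avoid $W$. Explore it one node at a time, reading the slots from a sequence of independent uniform speakers. If $|R(X,W)|=u$, then the first $ku$ terms take at most $u+\eta q$ distinct values.

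The expected number of distinct values is at least $q(1-e^{-ku/q})$. For $\delta_1\le u/q\le\nu-\varepsilon/3$, this is at least $u+gq$, where $g>0$ does not depend on $\eta$. If $\eta<g/2$, bounded differences shows that each such $u$ has probability at most $e^{-g^2q/(2k)}$. There are $e^{O(\eta\log(1/\eta))q}$ pairs $(X,W)$. So for small $\eta$, w.h.p. no $R(X,W)$ has its size in this range.

Now let $U$ be as in the statement. Choose $X\subseteq U$ and put $R=R(X,\partial U)\subseteq U$. Since $|R\cup N(R)|\le2|R|$, Lemma 4 gives $|R|>\delta_1q$. Hence $|R|\ge(\nu-\varepsilon/3)q$.

At most $k^\ell|X|$ nodes are at distance less than $\ell$ from $X$, and the other nodes of $R$ lie in $\mathcal I_\ell$. For small $\eta$ we have $k^\ell|X|\le\varepsilon q/3$, and (2) completes the proof. ∎

**Corollary 1.** W.h.p. there are at least $0.9q$ agents each of whom, as the only leader, makes the system input connectable.

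*Proof:* A strong component with no outgoing arc lies in $\mathcal I$ and has more than $\delta_1q$ nodes by Lemma 4. By Lemma 6 it has at least $0.9q$ nodes, so it is unique. Every agent has a path to each of its nodes. ∎

## IV. A Necessary Condition for Herding With Few Leaders

This section uses the inclusion $\operatorname{range}(\mathcal C)\subseteq\operatorname{range}[A\ B]$, which was applied to herdability in [2, Theorem 2].

**Theorem 2.** In the model of Section III, let a prescribed task satisfy (1) with $\alpha>c_k$. There is $\kappa>0$ such that w.h.p. no set of at most $\kappa q$ leaders makes the task feasible. This remains true if any $\kappa q$ states are dropped from the task, with the leaders and the dropped states chosen after seeing $A$.

*Proof:* Let $E$ consist of the leaders and the dropped states. The rows of $B$ outside $E$ vanish, so feasibility implies that $A$ supports $(\mathcal S\setminus E,\mathcal X\setminus E)$.

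Fix $E$ with $|E|\le2\kappa q$. Since $DA$ has the same law as $A$, Theorem 1 bounds the probability of this event by the probability that $(\mathcal S\cup\mathcal X_{1/2})\setminus E$ is independent in $A$. An independent set has a nonzero maximal minor, and so has deficiency zero.

Fix $c\in(c_k,\alpha)$. For small $\kappa$, the set has at least $cq$ elements except with probability $e^{-\Omega(q)}$. By Lemma 3(b), it is independent with probability $e^{-\Omega(q)}$, at a rate that is uniform for small $\kappa$. There are $e^{O(\kappa\log(1/\kappa))q}$ choices of $E$, so a union bound applies. ∎

The following example shows why this one-step test is only necessary. Let the leader $x_1$ influence $x_2$ and $x_3$ positively. Let $x_2$ influence $x_4$ positively, and let $x_3$ influence $x_5$ negatively. Then $\operatorname{range}[A\ B]$ contains a positive vector. However, $x_4$ and $x_5$ lie at the same depth of an out-branching with opposite signs, so they cannot be herded together. Obstructions of this kind can appear at any depth.

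## V. Herdability From a Single Leader

By Lemma 2 and Theorem 1, the goal is to show that a prescribed set of at most $cq$ agents, with $c<c_k$, is w.h.p. independent in $A^n$. Lemmas 7 and 8 show that its nullity is $o(q)$. Theorem 3 rules out small dependent sets, which allows the remaining nullity to be removed.

### A. Walks of bounded length

The first step compares $A^t$ with a product of $t$ independent matrices. The comparison uses the argument behind Lück's approximation theorem [20].

**Lemma 7.** Fix $c<c_k$ and $t\ge1$. Uniformly over prescribed sets $S$ with $|S|\le cq$, the expected nullity of $S$ in $A^t$ is $o(q)$.

*Proof:* Consider layered graphs with layers $S\times\{0\}$ and $\mathcal I\times\{j\}$ for $1\le j\le t$. Each vertex outside the last layer has $k$ arcs to the next layer, with weights in $\{1,\dots,W\}$. Let $M$ be the $S\times\mathcal I$ matrix of total path weights from the first layer to the last. Two laws are used.

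- In the *tied* model, arc $i$ of $(v,j)$ ends at $(f_i(v),j+1)$. Each slot $(v,i)$ has one uniform weight, which is used in all layers.
- In the *free* model, the heads and weights of all arcs are uniform and independent.

In the tied model, $M$ is a specialization of $(A^t)_{S,\mathcal I}$. It therefore suffices to bound its nullity.

*Step 1: the free model.* Match as much of layer 0 as possible into layer 1, match the image into layer 2, and continue. Each stage uses fresh choices. By Lemma 3(a), this gives vertex-disjoint paths through all layers from all but an expected $o(q)$ vertices of layer 0.

The minor of $M$ indexed by the ends of these paths is a nonzero polynomial in the weights, of degree at most $tq$. At a point where that square submatrix has nullity $d$, constant row operations make $d$ of its rows vanish. The minor thus vanishes there to order at least $d$.

A nonzero polynomial of degree $m$ has expected order of vanishing at most $m/W$ at a point with independent uniform coordinates in $\{1,\dots,W\}$ [21, Lemma 8]. So the expected nullity in the free model is at most $tq/W+o(q)$.

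*Step 2: the models agree locally.* Fix a radius $R$ and a root $(v,0)$. Call a vertex *inner* if its undirected distance from the root is less than $R$. The *ball* consists of all arcs that meet an inner vertex, with their endpoints, slot numbers and weights. Call the ball *simple* if no agent occurs in two of its layers.

Fix a possible simple ball with $a$ arcs and with $b_j$ inner vertices in layer $j$. It occurs exactly when its arcs are as prescribed and all other arcs miss the inner vertices. If layer $j$ has $n_j$ vertices, its probability in the free model is
$$(qW)^{-a}\prod_{j=1}^t(1-b_j/q)^{kn_{j-1}}\,\big(1+O(1/q)\big), \tag{3}$$
uniformly for bounded $a$.

In the tied model, simplicity ensures that the $a$ arcs use distinct slots and that their copies in other layers miss the ball. Any other slot, of an agent $u$, must avoid $\sum_jb_{j+1}$ speakers, where $j<t$ ranges over the layers containing $u$. Since
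$$1-\sum_j\frac{b_{j+1}}q=\big(1+O(q^{-2})\big)\prod_j\Big(1-\frac{b_{j+1}}q\Big),$$
formula (3) holds in the tied model too.

In the free model, in-degrees are binomial with mean at most $k$, so the size of the ball is bounded in probability. Its labels in layers $1,\dots,t$ are uniform and independent between layers, so it is w.h.p. simple. Hence the two laws of the ball are at total variation distance $o(1)$, uniformly in the root.

*Step 3: nullity is almost local.* In either model, delete the arcs entering vertices of in-degree greater than $\Delta$. There are at most $tkq/\Delta$ such vertices, and each changes the rank of $M$ by at most one. Let $\tilde M$ be the result, and put $Q=\tilde M\tilde M^{\mathsf T}$.

Each layer matrix now has row sums at most $kW$ and column sums at most $\Delta W$. Thus $Q$ is an integer matrix with spectrum in $[0,\Gamma]$, where $\Gamma=(k\Delta W^2)^t$. The product of its nonzero eigenvalues is a positive integer. So for $0<\theta<1$, at most $q\log\Gamma/\log(1/\theta)$ eigenvalues lie in $(0,\theta)$. For every integer $p\ge1$, it follows that
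$$0\le\operatorname{tr}(I-Q/\Gamma)^p-\dim\ker Q\le q\Big(\frac{\log\Gamma}{\log(1/\theta)}+(1-\theta/\Gamma)^p\Big).$$

Each diagonal entry of $(I-Q/\Gamma)^p$ lies in $[0,1]$ and is determined by the ball of radius $2tp+1$. By Step 2, the expected traces in the two models differ by $o(q)$. The expected tied nullity, divided by $q$, is therefore at most
$$\frac tW+\frac{2tk}\Delta+\frac{\log\Gamma}{\log(1/\theta)}+(1-\theta/\Gamma)^p+o(1).$$
Choose $W$ and $\Delta$ large, then $\theta$ small, then $p$ large. ∎

### B. Long walks

The second step shows that little rank is lost after a bounded power. This fails for a directed path, so the global structure of $G$ must be used. The link between ranks of powers and non-colliding walks is due to Poljak [22].

**Lemma 8.** For every $\varepsilon>0$ there is a $t$ such that w.h.p.
$$\operatorname{rank}A^t\le\operatorname{rank}A^n+5\varepsilon q.$$

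*Proof:* The number $r=\operatorname{rank}A^n$ of Lemma 2 is the optimum of an assignment problem on $\mathcal I$. A node may be assigned along an arc with profit $1$, or to itself with profit $0$. By integral duality for this problem (Egerváry's theorem [23, Ch. 17]), there are integers $a_v,b_v$ such that
$$a_v+b_w\ge1\ \text{ on arcs }v\to w,\qquad g_v:=a_v+b_v\ge0,\qquad\sum_vg_v=r.$$
Every arc $v\to w$ within $\mathcal I$ thus satisfies
$$a_w\le a_v-1+g_w. \tag{4}$$

For an integer $h$, let $U_h=\{v\in\mathcal I:a_v\le h\}$. If $w\in\partial U_h$, then (4) gives $a_w-g_w<h<a_w$. Hence $\sum_h|\partial U_h|\le r\le q$.

Take $\ell$ and $\eta<\varepsilon$ from Lemma 6, and put $J=\lceil1/\eta\rceil$. Let $h_0$ be least with $|U_{h_0}|\ge\eta q$. Some $h\in[h_0,h_0+J]$ has $|\partial U_h|\le\eta q$. Lemma 6 applies to this $U_h$, and $|U_{h_0-1}|<\eta q$. So all but $2\varepsilon q$ nodes of $\mathcal I_\ell$ have $a_v\in[h_0,h_0+J]$.

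Let $t=\ell+1+m$ with $m>J$, and let $\rho=\operatorname{rank}A^t$. Applying the Cauchy–Binet formula to a nonzero minor gives $\rho$ walks $v_0,\dots,v_t$ that occupy distinct nodes at each time. Their positions at times $\ell+1$ and $t$ lie in $\mathcal I_\ell$. For all but $4\varepsilon q$ of the walks, both positions have $a$-value in $[h_0,h_0+J]$.

For each such walk, summing (4) gives $\sum_{j=\ell+2}^tg_{v_j}\ge m-J$. At any one time, the walks together collect at most $\sum_vg_v=r$. Therefore
$$(\rho-4\varepsilon q)(m-J)\le mr.$$
Taking $m$ large proves the lemma. ∎

Let $\mu\ge1$ be least with $\operatorname{rank}A^\mu=\operatorname{rank}A^n$. The ranks decrease strictly up to the power $\mu$, so $\mu\le t+\operatorname{rank}A^t-\operatorname{rank}A^n$. Lemma 8 then gives
$$\mu/q\to0\quad\text{in probability}. \tag{5}$$

### C. Small dependent sets

A dependency among rows of $A^\mu$ is a row vector that spreads along the arcs and then dies out. The next lemma is deterministic. It says that a vector with $s$ nonzero entries can arrange only about $s$ cancellations among generic weights.

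**Lemma 9.** Let $\hat A$ be the matrix of a directed multigraph with generic arc weights. Let $Z$ be a cycle of length $L$ whose nodes have no other outgoing arcs. Suppose that $\mathbf y^{\mathsf T}\hat A^\mu=\mathbf 0$ with $1\le\mu<L$, where $\mathbf y$ has $s$ nonzero entries, none of them on $Z$.

For $v\notin Z$, let $\sigma(v)$ be the least $j$ with $(\mathbf y^{\mathsf T}\hat A^j)_v\ne0$, or $\infty$ if there is none. Define
$$K=\{w\notin Z:\ \sigma(w)>\sigma(v)+1\text{ for some arc }v\to w\text{ with }\sigma(v)<\infty\},$$
$$Z_j=\{z\in Z:\ \text{there is an arc }v\to z\text{ with }v\notin Z\text{ and }\sigma(v)=j\}.$$
Then for every integer $j\ge0$,
$$|K|+(1-\mu/L)\,|Z_j|\le s.$$

*Proof:* For each $w\in K$, mark one arc that witnesses its membership. Call the arcs that lead from outside $Z$ into $Z$ *entry arcs*. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $\mathbf y$ and the weights of all arcs that are neither marked nor entry arcs.

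We show by induction on $\sigma(v)$ that the weight of each marked arc $v\to w$ lies in $\mathbb F$. The entries of $\mathbf y^{\mathsf T}\hat A^{\sigma(v)}$ outside $Z$ are computed from $\mathbf y$ using only arcs outside $Z$ whose tails $u$ have $\sigma(u)<\sigma(v)$. By induction these entries lie in $\mathbb F$.

The equation $(\mathbf y^{\mathsf T}\hat A^{\sigma(v)+1})_w=0$ is then a linear relation over $\mathbb F$ among the weights of the arcs entering $w$. The marked arc has a nonzero coefficient, and the other arcs entering $w$ are unmarked. This completes the induction. In particular, every entry of every $\mathbf y^{\mathsf T}\hat A^h$ outside $Z$ lies in $\mathbb F$.

A walk from the support of $\mathbf y$ to $Z$ uses exactly one entry arc. So the equations $(\mathbf y^{\mathsf T}\hat A^\mu)_z=0$, for $z\in Z$, form a homogeneous linear system over $\mathbb F$ in the entry weights. Let $\rho$ be its rank. Then $\rho$ of the entry weights are $\mathbb F$-linear combinations of the others.

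If there are $m$ arcs in all, their $m$ generic weights thus lie in a field generated by $s+m-|K|-\rho$ numbers. Comparing transcendence degrees gives $|K|+\rho\le s$.

It remains to bound $\rho$. Label the cycle $z_0\to z_1\to\dots\to z_{L-1}\to z_0$. Consider an entry arc $v\to z_i$ with $\sigma(v)=j$, and note that $j<\mu$. The entry $(\mathbf y^{\mathsf T}\hat A^h)_v$, for $j\le h<\mu$, contributes through this arc to the equation of $z_{i+\mu-1-h}$. If $i\le L-\mu$, the column of this arc therefore has its last nonzero entry in row $i+\mu-1-j$.

Choosing one such arc for each $z_i\in Z_j$ with $i\le L-\mu$ gives independent columns. By averaging over the choice of $z_0$, we obtain $\rho\ge(1-\mu/L)|Z_j|$. ∎

**Theorem 3.** In the model of Section III, there is $\delta>0$ such that w.h.p. every set of at most $\delta q$ agents is independent in $A^n$.

*Proof:* Take $\delta_1$, $\gamma$ and $\delta_2$ from Lemmas 4 and 5. Take $\ell$ and $\eta<\delta_1/2$ from Lemma 6 with $\varepsilon=\gamma/2$. Assume the conclusions of these lemmas and, by (5), that $\mu\le\gamma q/21$. Let $\delta<\min(\delta_1/2,\delta_2)$ be small.

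Suppose a set $T$ with $|T|\le\delta q$ is dependent in $A^n$. The matrices $A^n$ and $A^\mu$ have the same left kernel, so $T$ is dependent in $A^\mu$. Choose a cycle $Z$ of length $L\ge\gamma q$ that avoids $T$. Delete every arc with tail in $Z$ other than the arcs of the cycle, and let $\hat A$ be the resulting matrix.

Dependence survives this specialization. So $\mathbf y^{\mathsf T}\hat A^\mu=\mathbf 0$ for some $\mathbf y$ supported on $s$ nodes of $T$, where $1\le s\le\delta q$. Since $(1-\mu/L)^{-1}\le1.05$, Lemma 9 gives
$$|K|+|Z_0|+\dots+|Z_j|\le1.05\,(j+1)s. \tag{6}$$

Let $F_j=\{v\notin Z:\sigma(v)\le j\}$, so that $|F_0|=s$. Nodes outside $Z$ have kept all their arcs, and therefore
$$F_j\cup N(F_j)\subseteq F_{j+1}\cup K\cup Z_0\cup\dots\cup Z_j. \tag{7}$$
As long as $|F_j|\le\delta_1q$, Lemma 4 together with (6) and (7) gives
$$|F_{j+1}|\ge2.95|F_j|-1.05(j+1)s.$$
Now $1.45\cdot1.5^j\ge1.05(j+1)$ for every integer $j\ge0$. By induction, $|F_j|\ge1.5^js$ up to and including the first index $j_0$ with $|F_{j_0}|>\delta_1q$. In particular, $j_0$ exists and $j_0\le\log_{1.5}(n/s)$.

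The sets $F_{j+1}\setminus F_j$ are disjoint subsets of $\mathcal I$. Hence some $j\in[j_0,j_0+2/\eta]$ has $|F_{j+1}\setminus F_j|\le\eta q/2$. Put $U=F_j\cap\mathcal I$. Then $|U|\ge\delta_1q-s\ge\eta q$, and (6) and (7) give
$$|\partial U|\le\frac{\eta q}2+1.05\,s\Big(\log_{1.5}\frac ns+\frac2\eta+1\Big).$$
If $\delta$ is small enough, this is at most $\eta q$ for all $s\le\delta q$.

By Lemma 6, $U$ misses at most $\gamma q/2$ nodes of $\mathcal I_\ell$. But $U$ misses all of $Z\subseteq\mathcal I_\ell$, and $|Z|\ge\gamma q$. This is a contradiction. ∎

### D. The threshold

The three steps can now be combined.

**Theorem 4.** In the model of Section III, fix $c<c_k$. A prescribed set $S$ with $|S|\le cq$ is w.h.p. independent in $A^n$, uniformly in $S$.

*Proof:* Choose $\beta>0$ with $c+3\beta<c_k$, and put $j=\lceil\beta q\rceil$. Enlarge the network by $j$ new agents who are not speakers. Nobody listens to them, and the left kernels of the powers of $A$ are constant from the power $n$ onward. So the enlargement does not affect which sets of the original agents are independent. The preceding results apply to the enlarged network, with $\lambda+1$ in place of $\lambda$.

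Form $S'$ by adding to $S$ the new agents and $j$ further speakers. Let $d$ be the nullity of $S'$ in $A^n$. It exceeds the nullity of $S'$ in $A^t$ by at most $\operatorname{rank}A^t-\operatorname{rank}A^n$. Lemmas 7 and 8 therefore give $\mathbb E\,d=o(q)$.

Delete $j$ uniformly random elements from $S'$, one at a time. Condition on a graph that satisfies Theorem 3. While the current set is dependent, it contains a minimal dependent set of more than $\delta q$ elements. The next deletion then lowers the nullity with probability at least $\delta$. Hence
$$d\ge\delta j\;\mathbb P(\text{the final set is dependent}\mid G).$$
It follows that the final set is w.h.p. independent.

The final set is chosen independently of $G$. It has at least as many speakers as $S$, and at least as many other agents. The law of $G$ is invariant under permutations within these two classes, so $S$ is at least as likely to be independent as the final set. ∎

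**Theorem 5.** In the model of Section III, let a prescribed task satisfy (1) with $\alpha<c_k$. Then w.h.p. the task is feasible for every set of leaders that makes the system input connectable. In particular, it is w.h.p. feasible with one leader, who may be any of at least $0.9q$ agents.

*Proof:* Choose $c\in(\alpha,c_k)$ and then $p>\frac12$ so close to $\frac12$ that w.h.p. $|\mathcal S\cup\mathcal X_p|\le cq$. Apply Theorem 1 with $M=A^n$. Theorem 4 gives $\mathbb E\,\tau(p)\to1$, so w.h.p. $DA^n$ supports the task.

The matrix $DAD$ has the same law as $A$, and $(DAD)^n=DA^nD$ has the same range as $DA^n$. Hence w.h.p. $A^n$ supports the task. By Lemma 2, so does $\mathcal C$ for every input connectable choice of leaders. Lemma 1 and Corollary 1 complete the proof. ∎

Theorems 2 and 5 give the threshold for complete herdability.

**Corollary 2.** In the model of Section III, suppose $n/q\to\lambda_0$.

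- If $\lambda_0<2c_k$, the system is w.h.p. completely herdable from one leader.
- If $\lambda_0>2c_k$, complete herdability w.h.p. requires $\Omega(n)$ leaders.
- For every $\lambda_0\ge1$, complete controllability w.h.p. requires $\Omega(n)$ leaders.

Input connectability is necessary for complete herdability, and it is sufficient for positive systems [1]. Theorem 5 shows that, for $\lambda_0<2c_k$, it is w.h.p. also sufficient here, although about half of the edges are negative.

Returning to the voters of Section I, take $q=n$ and $k=3$. With high probability, one leader can set the exact opinions of a prescribed $91\%$ of the population, but not of a prescribed $92\%$. The same leader can herd everyone. If attention is confined to $55\%$ of the population, one leader still herds everyone. If it is confined to $54\%$, linearly many leaders are needed.

## VI. Conclusion

This paper determined the cost of herding relative to control in a sparse random network with fair signs, generic magnitudes and $k\ge3$ choices per agent. A herded state counts as half of a controlled state, and the number of leaders required jumps from one to $\Omega(n)$ as the load crosses $c_k$. The proof shows that the rows of $A^n$ have the same independence threshold as the rows of $A$. It does not cover the critical load, the case $k=2$, or non-generic weights such as $\pm1$, and it gives no bound on the input energy.

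## References

[1] S. F. Ruf, M. Egerstedt, and J. S. Shamma, "Herdable systems over signed, directed graphs," *American Control Conference*, 2018. arXiv:1804.04230.

[2] S. F. Ruf, M. Egerstedt, and J. S. Shamma, "Herdability of linear systems based on sign patterns and graph structures," arXiv:1904.08778.

[3] B. She and Z. Kan, "Characterizing controllable subspace and herdability of signed weighted networks via graph partition," *Automatica*, 2020.

[4] G. De Pasquale and M. E. Valcher, "On the herdability of linear time-invariant systems with special topological structures," *Automatica*, 2023.

[5] Pradeep M and T. Tripathy, "Structural sign herdability of linear time-invariant systems: theory and design for arbitrary network structures," arXiv:2511.07054.

[6] C.-T. Lin, "Structural controllability," *IEEE Trans. Automatic Control*, 1974.

[7] S. Hosoe, "Determination of generic dimensions of controllable subspaces and its application," *IEEE Trans. Automatic Control*, 1980.

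[8] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, 2011.

[9] K. Luh and S. O'Rourke, "Eigenvectors and controllability of non-Hermitian random matrices and directed graphs," arXiv:2004.10543.

[10] J. Gao, Y.-Y. Liu, R. M. D'Souza, and A.-L. Barabási, "Target control of complex networks," *Nature Communications*, 2014.

[11] K. Murota and S. Poljak, "Note on a graph-theoretic criterion for structural output controllability," *IEEE Trans. Automatic Control*, 1990.

[12] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, 1962.

[13] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, 1965.

[14] N. Fountoulakis and K. Panagiotou, "Sharp load thresholds for cuckoo hashing," *Random Structures & Algorithms*, 2012. Numbering follows arXiv:0910.5147.

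[15] A. Frieze and P. Melsted, "Maximum matchings in random bipartite graphs and the space utilization of cuckoo hash tables," *Random Structures & Algorithms*, 2012.

[16] H. Whitney, "A logical expansion in mathematics," *Bull. Amer. Math. Soc.*, 1932.

[17] T. Zaslavsky, "Facing up to arrangements: face-count formulas for partitions of space by hyperplanes," *Mem. Amer. Math. Soc.*, 1975.

[18] M. Krivelevich and B. Sudakov, "The phase transition in random graphs: a simple proof," *Random Structures & Algorithms*, 2013.

[19] X. S. Cai and L. Devroye, "The graph structure of a deterministic automaton chosen at random," *Random Structures & Algorithms*, 2017.

[20] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geom. Funct. Anal.*, 1994.

[21] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," arXiv:0901.2529.

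[22] S. Poljak, "Maximum rank of powers of a matrix of a given pattern," *Proc. Amer. Math. Soc.*, 1989.

[23] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
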